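# AFAST—An Averaged FAST Algorithm with a Cost Guarantee for Lipschitz Convex Problems

Claude

*Autonomous unpublished manuscript*

The FAST algorithm of Carè, Garatti, and Campi finds a feasible solution to a chance-constrained problem from few scenarios, but it does not control the cost in advance. We introduce AFAST, which averages scenario solutions over random subsamples before detuning. Suppose that the decision set is compact and convex, and that the cost is convex and Lipschitz in some norm. With high confidence, AFAST returns a feasible solution whose cost exceeds the scenario optimum on the same data by at most γ. Its sample size is governed by a geometric dimension at scale γ, which can be far smaller than the number of variables. For every such set and norm, and for small violation and confidence parameters, this sample size is worst-case optimal among all algorithms, up to a constant rescaling of γ and a factor polylogarithmic in the ratio of the diameter to γ. The price is that many scenario programs must be solved.

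*Subject classifications:* stochastic programming; chance constraints; scenario approach; sample complexity; bagging.

## 1. Introduction

Let $x\in\mathcal X\subset\mathbb R^d$ be a decision, $\delta\in\Delta$ an uncertain parameter with unknown distribution $\mathbb P$, and $f(x,\delta)$ the resulting cost. In this paper $\mathcal X$ is *compact and convex*, and $f$ is *convex and continuous* in $x$. We study the problem

$$\min_{x\in\mathcal X,\ l\in\mathbb R}\ l\qquad\text{subject to: }\ \mathbb P\{f(x,\delta)\le l\}\ge1-\epsilon. \tag{1}$$

The scenario approach of Calafiore and Campi (2005) draws independent scenarios $\delta^{(1)},\dots,\delta^{(N)}$ and solves

$$\min_{x\in\mathcal X,\ l\in\mathbb R}\ l\qquad\text{subject to: }\ f(x,\delta^{(i)})\le l,\quad i=1,\dots,N. \tag{2}$$

Its solution $(x_N^*,l_N^*)$ is feasible for (1) with confidence $1-\beta$ once $N$ is of order $(d+\ln(1/\beta))/\epsilon$; see Campi and Garatti (2008). The FAST algorithm of Carè et al. (2014) needs only an order of $d+\ln(1/\beta)/\epsilon$ scenarios. Its main theorem, however, concerns feasibility alone, and the tightness asserted there refers to FAST itself. The loss in cost is bounded only after the algorithm has been run, and §5 shows that it can be large.

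Later work sharpens feasibility certificates a posteriori (Cannon 2017, Campi and Garatti 2018), or saves scenarios by exploiting structure. Choi et al. (2026) use asymptotic scaling properties of rare events. Lauer (2023) obtains dimension-free margin bounds for constraints built from finitely many generalized linear pieces. Related results in learning theory are discussed in §3.3.

Here we add a cost guarantee to the FAST theorem and prove a lower bound that applies to all algorithms. Let $f$ be 1-Lipschitz in a norm in which $\mathcal X$ has diameter $D$, and let $0<\gamma\le D$, $\epsilon\le1/8$, $\beta\le1/10$. Our algorithm, AFAST (Averaged FAST), ensures feasibility and a cost of at most $l_N^*+\gamma$, each with confidence $1-\beta$, from

$$N=O\left(\frac1\epsilon\left[v(\gamma/4)\ln^3\frac{12D}{\gamma}+\ln\frac1\beta\right]\right)$$

scenarios. The quantity $v(s)\le d$ is the *cube dimension* of Definition 1. Conversely, every algorithm needs an order of $[v(3\gamma)+\ln(1/\beta)]/\epsilon$ scenarios in the worst case, even for affine costs. If $v(s)\le(a/s)^q$ for some $q>1$, the first term in the upper bound can be replaced by a multiple of $(a/\gamma)^q$, with no logarithm.

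### 1.1. The Idea Behind AFAST

Solve (2) on many random halves of a sample and average the solutions. For a given scenario, the solutions that used it lie in its convex feasible set. If the average of the other solutions is far from that set, a hyperplane witnesses this fact. We prove that many such hyperplanes can coexist only if a linear image of $\mathcal X$ contains a large cube of high dimension. The average is therefore close to the feasible sets of most unseen scenarios, and little detuning is needed.

### 1.2. Structure of the Paper

Section 2 fixes the notation and recalls FAST. Section 3 presents AFAST and its guarantees, and §4 treats general convex constraints. The two algorithms are compared on an example in §5. The proofs are collected in §6.

## 2. Background Material on FAST

For a set $A$ of indices, $x_A$ denotes the optimal decision of (2) with the scenarios in $A$. Ties are broken by least Euclidean norm, and $x_\varnothing$ is a fixed point of $\mathcal X$. The symbol $\Pr$ refers to the scenarios and to any randomization in the algorithm. Measurability is assumed throughout. Write

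$$V(x,l)=\mathbb P\{\delta: f(x,\delta)>l\},\qquad B_\epsilon^{N,r}=\sum_{i=0}^{r}\binom Ni\epsilon^i(1-\epsilon)^{N-i}.$$

FAST uses $N=N_1+N_2$ scenarios. It returns the decision $x_F^*=x_{N_1}^*$ and the level $l_F^*=\max_{i\le N}f(x_F^*,\delta^{(i)})$. When $N_1\ge d+1$ and (2) always has a unique solution, Theorem 1 of Carè et al. (2014) states that

$$\Pr\{V(x_F^*,l_F^*)>\epsilon\}\le(1-\epsilon)^{N_2}B_\epsilon^{N_1,d}. \tag{3}$$

Their main theorem follows by choosing the smallest $N_2$ that brings the right-hand side down to $\beta$. They suggest $N_1=20d$.

We measure suboptimality against $l_N^*$. This value is no larger than that of a scenario program with additional scenarios, or that of the robust problem $\min_x\sup_\delta f(x,\delta)$. Our cost bounds thus hold against these benchmarks too.

## 3. AFAST

We describe the algorithm in §3.1, state the theorems in §3.2, and comment on them in §3.3.

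### 3.1. The AFAST Algorithm

- INPUT:
  - $N_1\ge2$ (even) and $N_2\ge1$, sample sizes;
  - $M\ge0$, number of averages;
  - $K\ge1$, number of solutions in each average;
  - $r\in\{0,\dots,N_2-1\}$, number of exceptions allowed in detuning.

1. Draw $N=N_1+N_2$ independent scenarios.
2. Set $(\hat x_0,\hat l_0)=(x_F^*,l_F^*)$.
3. (Averaging step) Independently for $m=1,\dots,M$, draw $t_m$ uniformly from $\{N_1/2,\dots,N_1-1\}$. Draw $K$ independent, uniformly distributed subsets $A$ of $\{1,\dots,t_m\}$, and let $\hat x_m$ be the average of the corresponding solutions $x_A$.
4. (Detuning step) For $m=1,\dots,M$, let $\hat l_m$ be the $(r+1)$th largest of the numbers $f(\hat x_m,\delta^{(i)})$, $i=N_1+1,\dots,N$.

- OUTPUT:
  - $(\hat x,\hat l)$, a pair with smallest level among $(\hat x_m,\hat l_m)$, $m=0,\dots,M$.

On the same data we always have $\hat l\le l_F^*$, and $M=0$ gives FAST.

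### 3.2. Theoretical Results

Fix $\epsilon,\beta\in(0,1)$. Feasibility needs no further assumption.

**Theorem 1.** *For all inputs,*

$$\Pr\{V(\hat x,\hat l)>\epsilon\}\le(1-\epsilon)^{N_2}+M B_\epsilon^{N_2,r}. \tag{4}$$

*Under the hypotheses of (3), the first term can be multiplied by $B_\epsilon^{N_1,d}$.*

We shall mostly use the values

$$M=\left\lceil\log_2\frac3\beta\right\rceil,\qquad N_2=\left\lceil\frac{11}\epsilon\ln\frac{3M}\beta\right\rceil,\qquad r=\left\lfloor\frac{\epsilon N_2}2\right\rfloor. \tag{5}$$

By Chernoff's bound, the right-hand side of (4) is then at most $(M+1)e^{-\epsilon N_2/8}\le\beta$.

The cost guarantee rests on the following assumption. Any Lipschitz constant is absorbed into the norm.

**Assumption 1.** *There is a norm such that $|f(x,\delta)-f(y,\delta)|\le\|x-y\|$ for all $x,y\in\mathcal X$ and $\delta\in\Delta$.*

Let $D$ be the diameter of $\mathcal X$ in this norm, and let $\|\cdot\|_*$ be the dual norm.

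**Definition 1 (Cube Dimension).** For $s>0$, $v(s)$ is the largest $n\ge0$ for which there are $g_1,\dots,g_n$ with $\|g_i\|_*\le1$ such that

$$\{(g_1^Tx,\dots,g_n^Tx):x\in\mathcal X\}$$

contains a translate of $[0,s]^n$.

The function $v$ is nonincreasing, is at most $d$, and vanishes for $s>D$. Up to the convention on the scale, it is the fat-shattering dimension (Kearns and Schapire 1994) of the associated *linear* function class; see Sridharan (2012) for its role in convex optimization.

For $0<\gamma\le D$, put $\Lambda=\ln(12D/\gamma)$ and

$$\kappa(\gamma)=\min\left\{2^{14}\,v(\gamma/4)\,\Lambda^2\log_2^2(64\Lambda),\ \ 4\int_1^\infty v(u\gamma/4)\,(7+2\log_2u)^2\,du\right\}. \tag{6}$$

**Theorem 2.** *Let Assumption 1 hold and let $0<\gamma\le D$.*

*(a) For all inputs with $M\ge1$,*

$$\Pr\{\hat l>l_N^*+\gamma\}\le\frac{2\kappa(\gamma)N_2}{(r+1)N_1}+\frac{2dD^2}{K\gamma^2}. \tag{7}$$

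*(b) If (5) holds and*

$$N_1\ge\frac{45\kappa(\gamma)+128\ln(3/\beta)}{\epsilon},\qquad K\ge\frac{8dD^2}{\gamma^2}, \tag{8}$$

*then $\Pr\{\hat l>l_N^*+\gamma\}\le\beta$.*

*(c) If the norm comes from an inner product and $\mathcal X$ lies in a ball of radius $R$, then in (7) and (8) one may replace $\kappa(\gamma)$ by $16R^2/\gamma^2$ and $d$ by $1$.*

Under (5) and (8), AFAST thus meets the two requirements

$$\Pr\{V(\hat x,\hat l)>\epsilon\}\le\beta,\qquad\Pr\{\hat l>l_N^*+\gamma\}\le\beta. \tag{9}$$

The next theorem applies to any algorithm, possibly randomized, that knows everything about the problem except $\mathbb P$.

**Theorem 3.** *Fix $\mathcal X$, a norm, $\gamma>0$, $\epsilon\le1/8$, and $\beta\le1/10$. If an algorithm that uses $N$ scenarios satisfies (9) for all problems with costs affine in $x$ and 1-Lipschitz in this norm, then*

$$N\ge\frac1\epsilon\max\left\{\frac{v(3\gamma)}{32},\ \frac45\ln\frac1\beta\right\}.$$

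Theorems 1–3 are proved in §6.

The first entry of (6) is $O(v(\gamma/4)\Lambda^3)$. If $v(s)\le(a/s)^q$, the second is at most $4(4a/\gamma)^q\int_1^\infty u^{-q}(7+2\log_2u)^2du$, and this integral is finite for $q>1$. Combining these facts with the three theorems gives our main result.

**Theorem 4.** *There are universal constants $c_0,C>0$ with the following property. Let $\mathcal X$ be compact and convex, fix any norm, and let $0<\gamma\le D$, $\epsilon\le1/8$, $\beta\le1/10$. With the smallest inputs allowed by (5) and (8), AFAST satisfies (9) for every convex cost that is 1-Lipschitz in this norm and every $\mathbb P$, using*

$$N\le\frac C\epsilon\left[v(\gamma/4)\ln^3\frac{12D}\gamma+\ln\frac1\beta\right]$$

*scenarios. Every algorithm with this guarantee needs*

$$N\ge\frac{c_0}\epsilon\left[v(3\gamma)+\ln\frac1\beta\right].$$

*If $v(s)\le(a/s)^q$ for all $s>0$, where $a>0$ and $q>1$, then AFAST uses at most $C_q[(a/\gamma)^q+\ln(1/\beta)]/\epsilon$ scenarios, with $C_q$ depending only on $q$.*

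### 3.3. Discussion

**Selection of the Inputs.** The norm plays no part in steps 1–4. A user can fix $N_1$ and $K$ according to the available resources, and Theorem 2 then applies to every norm that satisfies Assumption 1. To stay close to the sample size of FAST, take $M=1$, $r=0$, and $N_2=\lceil\epsilon^{-1}\ln(2/\beta)\rceil$. Feasibility then holds with confidence $1-\beta$, and (7) controls the cost.

**Values of the Cube Dimension.** The following three cases show the range of behaviors. The first two formulas are verified in §6.6.

*Euclidean balls.* For a ball of radius $R$ with the Euclidean norm, $v(s)=\min\{d,\lfloor4R^2/s^2\rfloor\}$. When $d\ge R^2/\gamma^2$, the optimal sample size has order $[R^2/\gamma^2+\ln(1/\beta)]/\epsilon$, and AFAST attains it.

*Cumulative production plans.* For $\mathcal X=\{0\le x_1\le\dots\le x_d\le R\}$ with the maximum norm,

$$\min\{d,\lfloor R/s\rfloor\}\le v(s)\le8R/s.$$

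An order of $R/(\gamma\epsilon)$ scenarios suffices for every horizon $d$, apart from logarithms of $R/\gamma$ and $1/\beta$.

*Boxes.* For $[0,1]^d$ with the maximum norm, $v(s)=d$ when $s\le1$. By Theorem 3, for $\gamma\le1/3$ the requirements (9) force an order of $d/\epsilon$ scenarios. In this case the additive sample size of FAST is incompatible with the cost guarantee.

**A Comparison with Results in Learning Theory.** Bounds of order $[R^2/\gamma^2+\ln(1/\beta)]/\epsilon$ are known for linear classification with a Euclidean margin (Hanneke and Kontorovich 2021, 2026). For convex constraints, a similar order can be reached by compressing a cutting-plane method, in the spirit of Paccagnan et al. (2023). We therefore do not claim the Euclidean order as new. That route needs a method suited to the norm and pays for its number of cuts. Theorem 4 covers every set and norm with one algorithm, in terms of the same quantity that gives the lower bound.

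Averaging over subsamples is the bagging of Breiman (1996). Its stability was established by Soloff et al. (2024), whose Hilbert-space estimate underlies Theorem 2(c). That estimate scales as $1/\gamma^2$ even for $d=1$, so it does not give (6).

The closest arguments we know are those of Montasser (2026) and Hanneke and Shaeiri (2026) for adversarially robust classification. They also analyze bagging by leaving one point out and examining a worst-case witness for that point. Their output is a majority vote, which a small minority of bad solutions cannot spoil. Problem (1) requires a single decision, and an average *can* be spoiled by a small minority. Property 1 below overcomes this difficulty and is the main new step. To pass from it to high confidence we use the two-martingale argument of Aden-Ali et al. (2023), followed by selection on held-out data as in Littlestone (1989).

**Limitations.** AFAST solves $MK+1$ scenario programs, whereas FAST solves one. The constants in (6) and (8) are large and have not been optimized. The two bounds in Theorem 4 evaluate $v$ at scales that differ by a factor of 12. We do not know whether another algorithm can avoid the logarithmic factor for every set and norm.

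## 4. A More General Set-Up

Let $\mathcal S\subset\mathbb R^{d+1}$ be compact and convex, and let the sets $\mathcal Z_\delta$ be closed and convex. Consider

$$\min_{z\in\mathcal S}\ c^Tz\qquad\text{subject to: }\ z\in\mathcal Z_{\delta^{(i)}},\quad i=1,\dots,N, \tag{10}$$

with solution $z_N^*$, ties being broken as before. Put $V(z)=\mathbb P\{z\notin\mathcal Z_\delta\}$. As in Carè et al. (2014), a point $\bar z\in\mathcal S$ belonging to every $\mathcal Z_\delta$ is supposed to be known.

### 4.1. Generalized AFAST Algorithm

1. Draw $N=N_1+N_2$ scenarios and set $\hat z_0=z_{N_1}^*$.
2. (Averaging step) Form $\hat z_1,\dots,\hat z_M$ as in §3.1, using (10) in place of (2). The empty subsample gives a minimizer of $c^Tz$ over $\mathcal S$.
3. (Detuning step) Let $\alpha_m$ be the smallest $\alpha\in[0,1]$ such that $(1-\alpha)\hat z_m+\alpha\bar z$ violates at most $r$ of the last $N_2$ constraints, or none of them if $m=0$.

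The output $\hat z$ is the cheapest of the points $(1-\alpha_m)\hat z_m+\alpha_m\bar z$.

### 4.2. Theoretical Results

**Theorem 5.** *The probability that $V(\hat z)>\epsilon$ is at most the right-hand side of (4). Suppose in addition that, in some norm, the unit ball centered at $\bar z$ lies in every $\mathcal Z_\delta$. Define $D$, $v$, and $\kappa$ from $\mathcal S$ and this norm. If $0<\gamma\le D$, and (5) and (8) hold with $d+1$ in place of $d$, then with probability at least $1-\beta$,*

$$c^T\bar z-c^T\hat z\ \ge\ \frac{c^T\bar z-c^Tz_N^*}{1+\gamma}.$$

Thus the algorithm keeps a fraction $1/(1+\gamma)$ of the saving that the scenario program offers over the safe decision $\bar z$. The proof is in §6.5.

## 5. An Example

The following problem separates AFAST from FAST. It adapts a construction of Feldman (2016); see also Burla and Livni (2026).

### 5.1. Problem Formulation

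Let $d=7n$ with $n\ge6$. Choose unit vectors $w_E\in\mathbb R^{6n}$, one for each $E\subseteq\{1,\dots,n\}$, with pairwise inner products at most $1/2$. They can be chosen one at a time, because a normalized random sign vector has inner product above $1/2$ with a given unit vector with probability at most $e^{-6n/8}<2^{-n}$.

Let $\mathcal X$ be the convex hull of the points $p_E=(w_E,\mathbf 1_E/\sqrt n)$. For $x=(w,u)$ and $i=1,\dots,n$, define

$$f(x,0)=-\frac1{2n}\sum_{j=1}^n u_j,\qquad f(x,i)=f(x,0)+u_i+\Big[\max_{E\ni i}w_E^Tw-\tfrac12\Big]_+ .$$

Assumption 1 holds with $\sqrt2$ times the Euclidean norm, for which we may take $R=2$, and $D\le4$. Suppose that $n\le N_1\le n/(8\epsilon)$. Give probability $1/N_1$ to each $i\ge1$ and the remaining mass to $0$.

### 5.2. AFAST vs. FAST

Consider any nonempty sample, and let $E$ be the set of values $i\ge1$ that do not occur in it. The largest sampled cost at $(w,u)$ is at least

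$$-\frac1{2n}\sum_{j\in E}u_j+\frac12\max_{j\notin E}u_j,$$

where an empty maximum is zero. This expression is minimized only when $u=\mathbf 1_E/\sqrt n$, which forces $x=p_E$. At $p_E$ it equals the largest sampled cost. Hence $p_E$ is the unique solution of (2), and the optimal value is nonpositive.

Now take the first $N_1$ scenarios. Since $f(p_E,i)>1/2$ for $i\in E$, we have $V(x_F^*,1/2)\ge|E|/N_1$. The variable $|E|$ has mean $n(1-1/N_1)^{N_1}\ge n/3$. It is a sum of negatively correlated indicators, so its variance is at most $n/4$. By Chebyshev's inequality, $|E|>n/8\ge\epsilon N_1$ with probability at least $1-6/n$. Together with (3), this gives

$$\Pr\{l_F^*>l_N^*+1/2\}\ge1-6/n-(1-\epsilon)^{N_2}.$$

On the same data, AFAST with $M=1$ and $r=0$ satisfies, by Theorem 2(c),

$$\Pr\{\hat l>l_N^*+\gamma\}\le\frac1{\gamma^2}\left(\frac{128N_2}{N_1}+\frac{32}K\right).$$

The choice $N_1=20d$ is admissible when $\epsilon\le1/1120$. Take $N_2=\lceil\epsilon^{-1}\ln(2/\beta)\rceil$ and let $d$ and $K$ grow. The excess cost $[\hat l-l_N^*]_+$ of AFAST tends to zero in probability. That of FAST exceeds $1/2$ with probability at least $1-\beta$ for all large $d$.

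## 6. Proofs

### 6.1. Proof of Theorem 1

Condition on the first $N_1$ scenarios and on the randomization, so that $\hat x_m$ is fixed. Let $\bar l=\min\{l:V(\hat x_m,l)\le\epsilon\}$. Then $\mathbb P\{f(\hat x_m,\delta)\ge\bar l\}\ge\epsilon$.

For $m\ge1$, the inequality $V(\hat x_m,\hat l_m)>\epsilon$ means that $\hat l_m<\bar l$, that is, at most $r$ of the last $N_2$ costs reach $\bar l$. This has probability at most $B_\epsilon^{N_2,r}$. For $m=0$, it requires that none of them reach $\bar l$, which has probability at most $(1-\epsilon)^{N_2}$. A union bound gives (4). Using (3) for $m=0$ gives the last assertion. □

### 6.2. Proof of Theorem 2

A uniformly random reordering does not change the law of the sample. We may therefore fix $N$ scenarios, indexed by $1,\dots,N$, and present them to the algorithm in a uniformly random order $\pi(1),\dots,\pi(N)$. The value $l_N^*$ is then constant. The sets

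$$Z_i=\{x\in\mathcal X:f(x,\delta^{(i)})\le l_N^*\}$$

are compact and convex, and

$$x_A\in Z_i\quad\text{whenever } i\in A. \tag{11}$$

For a set $S$ of indices, let $\bar x(S)=2^{-|S|}\sum_{A\subseteq S}x_A$. Say that $S$ *misses* an index $i\notin S$ if $\operatorname{dist}(\bar x(S),Z_i)>\gamma/2$. Write $\kappa=\kappa(\gamma)$, or $\kappa=16R^2/\gamma^2$ in case (c).

**Property 1.** *For every $S$, at most $\kappa$ indices $i\in S$ are missed by $S\setminus\{i\}$.*

This is proved in §6.3 from (11) and convexity. We first derive the theorem from it.

Let $S_t=\{\pi(1),\dots,\pi(t)\}$ for $N_1/2\le t<N_1$. Let $\xi_t$ be the indicator that $S_t$ misses $\pi(t+1)$, and let $W_t$ be the fraction of the indices outside $S_t$ that $S_t$ misses. Then

$$\mathbb E[\xi_t\mid\pi(1),\dots,\pi(t)]=W_t,\qquad\mathbb E[\xi_t\mid\pi(t+2),\dots,\pi(N)]\le\frac\kappa{t+1}. \tag{12}$$

The second relation follows from Property 1, since under that conditioning $S_{t+1}$ is known and $\pi(t+1)$ is uniform in it.

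Let $H_m$ be the number of the last $N_2$ indices that $S_{t_m}$ misses. By Assumption 1,

$$H_m\le r\ \text{ and }\ \|\hat x_m-\bar x(S_{t_m})\|\le\gamma/2\quad\Longrightarrow\quad\hat l\le\hat l_m\le l_N^*+\gamma. \tag{13}$$

By John's theorem there is an inner-product norm $|\cdot|$ with $\|x\|\le|x|\le\sqrt d\,\|x\|$. Given $\pi$ and $t_m$, the point $\hat x_m$ is the average of $K$ independent points, each with mean $\bar x(S_{t_m})$ and with variance at most $dD^2/2$ in $|\cdot|$. Hence

$$\Pr\{\|\hat x_m-\bar x(S_{t_m})\|>\gamma/2\mid\pi,t_m\}\le\frac{2dD^2}{K\gamma^2}. \tag{14}$$

In case (c), take $|\cdot|=\|\cdot\|$, which removes the factor $d$. Part (c) therefore follows along with (a) and (b).

*Part (a).* By (12), $\mathbb EW_t\le2\kappa/N_1$, so $\mathbb EH_1\le2\kappa N_2/N_1$. Markov's inequality, (13), and (14) give (7).

*Part (b).* The variables $\xi_{t'}$ with $t'>t$ are determined by $\pi(t+2),\dots,\pi(N)$. Successive conditioning with the second relation in (12) yields

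$$\mathbb E\,2^{\sum_t\xi_t}\le\prod_t\Big(1+\frac\kappa{t+1}\Big)\le2^\kappa,$$

because $\sum_t1/(t+1)\le\ln2$. The first relation and $1-W_t/2\le e^{-W_t/2}$ yield

$$\mathbb E\big[2^{-\sum_t\xi_t}\,e^{\sum_tW_t/2}\big]\le1.$$

By the Cauchy–Schwarz inequality, $\mathbb E\,e^{\sum_tW_t/4}\le2^{\kappa/2}$. Thus, except with probability $\beta/3$,

$$\sum_tW_t\le2\kappa\ln2+4\ln(3/\beta)\le\epsilon N_1/32.$$

For such a $\pi$, at least three quarters of the $N_1/2$ values of $t$ satisfy $W_t\le\epsilon/4$. Call $m$ *good* if $W_{t_m}\le\epsilon/4$ and $\|\hat x_m-\bar x(S_{t_m})\|\le\gamma/2$. Given $\pi$, these events are independent, and by (8) and (14) each has probability at least $1/2$. So no $m$ is good with probability at most $2^{-M}\le\beta/3$.

Finally, given $t_m$ and $\pi(1),\dots,\pi(t_m)$, the count $H_m$ is hypergeometric. The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement (Hoeffding 1963, Theorem 4). The conditional expectation of $2^{H_m}$ is therefore at most $(1+W_{t_m})^{N_2}$, and

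$$\Pr\{W_{t_m}\le\epsilon/4,\ H_m>r\}\le e^{\epsilon N_2/4}\,2^{-\epsilon N_2/2}\le e^{-\epsilon N_2/11}\le\frac\beta{3M}.$$

Outside events of total probability at most $\beta$, some good $m$ has $H_m\le r$, and (13) applies. □

### 6.3. Proof of Property 1

We need two lemmas. The first bounds the number of affine constraints that a point can violate by a margin while satisfying a random half of them. Its halving procedure is due to Alon et al. (2021).

**Lemma 1.** *Let $I$ be finite. Let $h_i$, $i\in I$, be affine functions with gradients of dual norm at most $1$, all nonpositive at some common point of $\mathcal X$. For $\lambda>0$ and $U\subseteq I$, put*

$$Q_\lambda(I,U)=\max\big\{\,|\{i\in I:h_i(x)>\lambda\}|\ :\ x\in\mathcal X,\ h_j(x)\le0\text{ for all }j\in U\big\}.$$

*If $U$ is a uniformly random subset of $I$, then for every $w\ge0$,*

$$\mathbb E\,Q_\lambda(I,U)\le v(\lambda)\,w^2+2(w+1)2^{-w}|I|.$$

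*Proof.* Give $x$ the mark $0$ at $i$ if $h_i(x)\le0$, the mark $1$ if $h_i(x)>\lambda$, and no mark otherwise. A set $Y\subseteq\mathcal X$ *shatters* $T\subseteq I$ if every pattern in $\{0,1\}^T$ is the marking of some point of $Y$. Let $\sigma(Y)$ be the number of sets shattered by $Y$. If $Y$ is nonempty, it shatters $\varnothing$, so $\sigma(Y)\ge1$.

If $\mathcal X$ shatters $T$, the compact convex set $\{(h_i(x))_{i\in T}:x\in\mathcal X\}$ has support function at least $\lambda\sum_i[\omega_i]_+$ in every direction $\omega$. It therefore contains $[0,\lambda]^T$, and $|T|\le v(\lambda)$.

The number of subsets of $I$ of size at most $b$ is bounded by

$$2^{wb}(1+2^{-w})^{|I|}\le2^{wb+\rho},\qquad\rho=2^{1-w}|I|. \tag{15}$$

In particular, $\log_2\sigma(\mathcal X)\le wv(\lambda)+\rho$.

For a given $i$, let $Y^0$ and $Y^1$ be the sets of points of $Y$ with marks $0$ and $1$ at $i$. A set shattered by either one omits $i$ and is shattered by $Y$. If it is shattered by both, its union with $\{i\}$ is also shattered by $Y$. Hence $\sigma(Y^0)+\sigma(Y^1)\le\sigma(Y)$.

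Given $x\in\mathcal X$, start from $Y=\mathcal X$ and scan $I$ in a fixed order. At $i$, guess the value $e\in\{0,1\}$ with the larger $\sigma(Y^e)$, taking $0$ in a tie. If $x$ has the mark $1-e$, make a *correction*: write $1-e$ and replace $Y$ by $Y^{1-e}$. Otherwise write $e$ and keep $Y$.

Each correction at least halves $\sigma(Y)$, and $x$ stays in $Y$. So there are at most $wv(\lambda)+\rho$ corrections, and their positions determine the whole run. Let $C(x)$ be the set of indices where $1$ is written. By (15), the family $\mathcal C=\{C(x):x\in\mathcal X\}$ satisfies

$$\log_2|\mathcal C|\le v(\lambda)w^2+(w+1)\rho.$$

The set $C(x)$ contains every $i$ with $h_i(x)>\lambda$ and no $i$ with $h_i(x)\le0$. Consequently,

$$2^{Q_\lambda(I,U)}\le\sum_{C\in\mathcal C}2^{|C|}\,\mathbf 1\{C\cap U=\varnothing\}.$$

The right-hand side has expectation $|\mathcal C|$, and Jensen's inequality completes the proof. □

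The second lemma uses classical arguments from the fluctuation theory of random walks. It shows that rare large violations cannot be masked by negative values in averages of every length.

**Lemma 2.** *Let $X_1,X_2,\dots$ be independent and identically distributed, with $X_1\le D$, $\mathbb E[X_1]_+\ge a/2$, and $\mathbb E[-X_1]_+\le4a$, where $a>0$. Put $\Sigma_k=X_1+\dots+X_k$. For every integer $k_0\ge D/(2a)$,*

$$\sum_{k=1}^{k_0}\frac{\Pr\{\Sigma_k>0\}}k\ge\frac1{16}.$$

*Proof.* Let $\tau=\inf\{k:\Sigma_k>0\}$, $p=\Pr\{\tau\le k_0\}$, and $Y_k=\max\{0,\Sigma_1,\dots,\Sigma_k\}$, with $Y_0=0$. Suppose that $p<1/16$.

The variable $Y_{k+1}$ has the law of $[X+Y_k]_+$, where $X$ is an independent copy of $X_1$. Also,

$$[X+Y_k]_+-Y_k\ge[X]_+-[-X]_+\mathbf 1\{Y_k>0\}.$$

So $\mathbb EY_{k+1}-\mathbb EY_k\ge a/2-4ap\ge a/4$ for $k<k_0$, and $\mathbb EY_{k_0}\ge D/8$. On the other hand, $\Sigma_\tau\le D$, and restarting the walk at $\tau$ gives $\mathbb EY_{k_0}\le p(D+\mathbb EY_{k_0})$. Then $\mathbb EY_{k_0}<D/15$, a contradiction. Hence $p\ge1/16$.

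If $\Sigma_k>0$, at most one of the $k$ cyclic shifts of $(X_1,\dots,X_k)$ has all its proper partial sums nonpositive. Indeed, two such shifts would cut the cycle into two arcs with nonpositive sums. Thus $k\Pr\{\tau=k\}\le\Pr\{\Sigma_k>0\}$. Dividing by $k$ and summing proves the lemma. □

We now prove Property 1. Put $s=\gamma/2$. Let $J$ be the set of indices $i\in S$ missed by $S\setminus\{i\}$, and let $n=|J|$. For each $i\in J$, the separation theorem gives an affine function $h_i$, with gradient of dual norm $1$, such that

$$h_i\le0\ \text{ on }Z_i,\qquad h_i\big(\bar x(S\setminus\{i\})\big)>s. \tag{16}$$

All these functions are nonpositive at $x_S$. Hence Lemma 1 applies to them, and $h_i\le D$ on $\mathcal X$.

*The first bound in (6).* Let $\theta=1/(32\Lambda)$ and $k_0=\lceil D/s\rceil$. Since $\Lambda=\ln(6D/s)$, we have $\sum_{k\le k_0}1/k\le\Lambda$.

Form $I\subseteq J$ by keeping each index independently with probability $\theta$, and let $U$ be a uniformly random subset of $I$. Given $(I,U)$, form $A_1,A_2,\dots$ by adding to $U$ independent uniformly random subsets of $S\setminus I$. Put

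$$y_k=\frac1k\sum_{j=1}^kx_{A_j}\in\mathcal X.$$

By (11), $h_i(y_k)\le0$ for all $i\in U$. Therefore, for every $k$,

$$|\{i\in I\setminus U:h_i(y_k)>s/2\}|\le Q_{s/2}(I,U). \tag{17}$$

To bound the left-hand side from below, fix $i\in J$ and condition on the event $i\in I\setminus U$, which has probability $\theta/2$. Each $A_j$ is now uniform among the subsets of $S\setminus\{i\}$ and independent of $I$, and $U=A_j\cap I$. Let $X_j=h_i(x_{A_j})-s/2$ and $a=\mathbb E[X_1]_+$. By (16), $a>s/2$ and $\mathbb E[-X_1]_+<a$. Define

$$a'=\mathbb E\big[[X_1]_+\mid I,U\big],\qquad b'=\mathbb E\big[[-X_1]_+\mid I,U\big].$$

Markov's inequality gives $\Pr\{b'>4a\}\le1/4$. We show that $\Pr\{a'<a/2\}\le1/4$ by the entropy argument behind Shearer's inequality.

Let $\nu$ be the distribution on the subsets of $S\setminus\{i\}$ with density $[X_1]_+/a$ with respect to the uniform one. This density is at most $2D/s$, so the relative entropy of $\nu$ is at most $\Lambda$. By the chain rule, the relative entropy equals $\sum_je_j$, where $e_j\ge0$ is $\ln2$ minus the conditional entropy under $\nu$ of the $j$th membership bit given the earlier bits.

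For fixed $I$, the marginal of $\nu$ on $I\setminus\{i\}$ has density $a'/a$. Since conditioning reduces entropy, the relative entropy of this marginal is at most $\sum_{j\in I\setminus\{i\}}e_j$. Average over $I$ and write $\psi(u)=u\ln u-u+1$. We obtain

$$\mathbb E\,\psi(a'/a)\le\theta\Lambda=1/32.$$

Since $\psi\ge0$ everywhere and $\psi>1/8$ on $[0,1/2]$, the claim follows.

With probability at least $1/2$, then, $a'\ge a/2$ and $b'\le4a$. Given $(I,U)$, the $X_j$ are independent and identically distributed, so on this event Lemma 2 applies. Moreover, $X_1+\dots+X_k>0$ exactly when $h_i(y_k)>s/2$. Hence

$$\sum_{k=1}^{k_0}\frac1k\Pr\{h_i(y_k)>s/2\mid i\in I\setminus U\}\ge\frac1{32}.$$

Multiply by $\theta/2$, sum over $i\in J$, and use (17). This gives $n\theta/64\le\Lambda\,\mathbb EQ_{s/2}(I,U)$.

Now apply Lemma 1 conditionally on $I$, with $w=2\log_2(64\Lambda)$. As $\Lambda\ge1$, we have $w+1\le16\Lambda$, and so $2(w+1)2^{-w}\le1/(128\Lambda)$. Since $\mathbb E|I|=n\theta$,

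$$\frac{n\theta}{64}\le\Lambda\,v(s/2)\,w^2+\frac{n\theta}{128}.$$

Thus $n\le2^{14}v(\gamma/4)\Lambda^2\log_2^2(64\Lambda)$.

*The second bound in (6).* Let $A$ be a uniformly random subset of $S$. By (16), for $i\in J$,

$$\frac s2<\mathbb E\big[h_i(x_A)\mathbf 1\{i\notin A\}\big]\le\frac s4+\int_{s/2}^\infty\Pr\{h_i(x_A)>\lambda\}\,d\lambda.$$

Sum over $i\in J$, substitute $\lambda=us/2$, and use (11). We get

$$\frac n2\le\int_1^\infty\mathbb E\,Q_{us/2}(J,A\cap J)\,du.$$

Apply Lemma 1 with $w=7+2\log_2u$. Since

$$\int_1^\infty2(w+1)2^{-w}\,du=\frac{8+2/\ln2}{64}<\frac14,$$

we conclude that $n\le4\int_1^\infty v(u\gamma/4)(7+2\log_2u)^2\,du$.

*Case (c).* Let $\sigma_i=1$ if $i\in A$ and $\sigma_i=-1$ otherwise, and let $x^\circ$ be the center of the ball. The point $\mathbb E[x_A\mid i\in A]$ lies in $Z_i$, and it differs from $\bar x(S\setminus\{i\})$ by $2\mathbb E[\sigma_i(x_A-x^\circ)]$. The $\sigma_i$ are orthonormal, so Bessel's inequality gives $ns^2\le4R^2$. □

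### 6.4. Proof of Theorem 3

We follow the rare-point construction of Ehrenfeucht et al. (1989). Let $n=v(3\gamma)$. Take $g_1,\dots,g_n$ from Definition 1, and let $b$ be the center of the cube. Define scenarios $0$, $\star$, and $(i,\pm1)$ by

$$f(x,0)=0,\qquad f(x,\star)=2\gamma,\qquad f(x,(i,\sigma))=\tfrac32\gamma-\sigma(g_i^Tx-b_i).$$

Suppose that $n\ge1$ and $N\le n/(32\epsilon)$. Draw $\sigma_1,\dots,\sigma_n$ independently and uniformly from $\{-1,1\}$. Let $\mathbb P$ give mass $8\epsilon/n$ to each $(i,\sigma_i)$ and the rest to $0$. A decision mapped to the corresponding vertex of the cube has cost zero on the whole support, so $l_N^*\le0$. By (9), the algorithm achieves both $\hat l\le\gamma$ and $V(\hat x,\hat l)\le\epsilon$ with probability at least $4/5$.

The expected number of nonzero scenarios in the sample is at most $n/4$. With probability at least $1/2$, therefore, at least $n/2$ indices $i$ are unobserved. For each $i$, the two values $f(\hat x,(i,\pm1))$ add up to $3\gamma$, so one of them exceeds $\gamma$. Given the sample and the output, the unobserved signs are independent and uniform. Hence, with conditional probability at least $1/2$, the inequality $f(\hat x,(i,\sigma_i))>\gamma$ holds for at least half of the unobserved indices. It follows that $V(\hat x,\gamma)\ge2\epsilon$ with probability at least $1/4$, a contradiction.

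For the second bound, first let $\mathbb P$ be concentrated at $0$. By (9), on the all-zero sample the algorithm returns $\hat l\le\gamma$ with probability at least $1-\beta$. Next move a mass $p>\epsilon$ to $\star$. The all-zero sample has probability $(1-p)^N$, and any output with $\hat l\le\gamma$ is infeasible. Thus $(1-\beta)(1-p)^N\le\beta$. Letting $p\downarrow\epsilon$ gives

$$N\ge\frac{\ln((1-\beta)/\beta)}{-\ln(1-\epsilon)}\ge\frac4{5\epsilon}\ln\frac1\beta,$$

where we used $\epsilon\le1/8$ and $\beta\le1/10$. □

### 6.5. Proof of Theorem 5

Let $\alpha(z,\delta)$ be the smallest $\alpha\in[0,1]$ with $(1-\alpha)z+\alpha\bar z\in\mathcal Z_\delta$. By convexity, this membership holds exactly when $\alpha\ge\alpha(z,\delta)$. The argument of §6.1, with $\alpha(\hat z_m,\delta)$ in place of $f(\hat x_m,\delta)$, proves the first assertion.

For the second, the sets $Z_i=\mathcal S\cap\mathcal Z_{\delta^{(i)}}$ satisfy (11). The proof of Theorem 2(b) shows that, with probability at least $1-\beta$, some $\hat z_m$ with $m\ge1$ is within distance $\gamma$ of all but $r$ of the last $N_2$ sets.

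Suppose that $\hat z_m=y+e$ with $y\in\mathcal Z_\delta$ and $\|e\|\le\gamma$. For $\alpha=\gamma/(1+\gamma)$,

$$(1-\alpha)\hat z_m+\alpha\bar z=(1-\alpha)y+\alpha(\bar z+e/\gamma)\in\mathcal Z_\delta.$$

Hence $\alpha_m\le\gamma/(1+\gamma)$. Each subsample program is a relaxation of (10), so $c^T\hat z_m\le c^Tz_N^*\le c^T\bar z$. Therefore

$$c^T\bar z-c^T\hat z\ge(1-\alpha_m)(c^T\bar z-c^T\hat z_m)\ge\frac{c^T\bar z-c^Tz_N^*}{1+\gamma}.\qquad\square$$

### 6.6. The Cube Dimensions in §3.3

The lower bounds come from coordinate functionals. For the ball centered at the origin, use $[-s/2,s/2]^n$ with $n\le4R^2/s^2$. For the plans, let $x_j$ range over $[(j-1)s,js]$ for $j\le R/s$, and set the later coordinates to $R$.

For the upper bounds, let $g_1,\dots,g_n$ be as in Definition 1. In the ball, choose $x_\sigma$ mapped to the vertex of the cube with signs $\sigma$. Averaging over $\sigma$ gives

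$$ns/2=\mathbb E\sum_i\sigma_ig_i^Tx_\sigma\le R\,\mathbb E\Big\|\sum_i\sigma_ig_i\Big\|\le R\sqrt n.$$

For the plans, put $G_k=(\sum_{j>k}g_{ij})_{i\le n}$. The image of $\mathcal X$ is the convex hull of $RG_0,\dots,RG_d$. The path $0=G_d,G_{d-1},\dots,G_0$ has $\ell_1$-length at most $n$. Moving along it, we can select $m\le4R/s$ points so that every $G_k$ is within $\ell_1$-distance $ns/(4R)$ of a selected point or of $0$.

Let $\omega$ be a vertex of the polytope of vectors in $[-1,1]^n$ orthogonal to the selected points. At least $n-m$ of its entries equal $\pm1$. The functional $y\mapsto\omega^Ty$ varies by at most $ns/2$ on the image of $\mathcal X$, and by at least $(n-m)s$ on the cube. Thus $n\le2m\le8R/s$. □
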